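# Exact Recovery Conditions and a Sharp Threshold for the tanh Relaxation in Line Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $S$ spectral lines from $M\ge 2S$ noiseless samples by minimizing $\sum_n\tanh(|h_n|^2/\epsilon)$ over $N$ atoms with free frequencies. Han, Zeng, Li and Li analyzed this relaxation under a separation assumption on its unknown minimizers. We remove that assumption. For every signal there is a critical value of $N\epsilon$, which we identify exactly as $N\to\infty$. Below it the $S$ largest atoms recover the signal with exponentially small error, and above it one of them vanishes. An explicit version for finite $N$ lowers the separation exponent from $4S-2$ to the optimal $4\ell-4$, where $\ell$ is the largest cluster size. Below the critical value, exact recovery for large $N$ is decided, apart from a borderline case, by a dual certificate for the weakest lines. If the frequencies must be distinct, we determine for every signal the largest $N$ at which the relaxation is equivalent to $\ell_0$ minimization. It is generically $M-\lceil S/2\rceil$.

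## I. Introduction

Line spectrum estimation asks for the frequencies and complex gains of a few sinusoids from equispaced samples. It arises in array processing, radar and channel estimation. The difficult case is a dense spectrum, in which several frequencies lie within the Rayleigh length $1/M$.

Atomic norm minimization recovers well-separated spectra [2], [3], and its behavior is governed by dual certificates [2], [4]. For dense spectra, the conditioning of Vandermonde matrices [5], [6] and the stability of the parameters [7]–[9] depend on the cluster sizes. For a cluster of $\ell$ lines with spacing $\Delta$, the model order can be detected up to noise of order $(M\Delta)^{2\ell-2}$ [8]. ESPRIT was recently shown to be stable up to noise of the same order [10].

Less is known about smooth nonconvex substitutes for the $\ell_0$ norm. For a fixed finite dictionary, Mohimani et al. [11] proved that the global minimizers converge to the sparsest solution, with an error bound of order $\sqrt\epsilon$ in our scaling. Fang et al. [12] used a log-sum penalty with free frequencies, but analyzed its $\ell_0$ limit. Yang and Xie [13] obtained limit theorems for a log-determinant penalty.

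The closest result is Theorem 2 of Han, Zeng, Li and Li [1], which supports their DMRA algorithm. It assumes that, uniformly in $\epsilon$, the frequencies of the minimizer are $\tau$-separated from one another and from the true frequencies that they miss. It asserts that the tanh relaxation and $\ell_0$ minimization are then equivalent when

$$\epsilon\le \frac{C^2(M\tau)^{4S-2}\gamma_{\max}^2}{(P-S)\ln(1+S)}. \tag{1}$$

Here the number $P$ of nonzero atoms and the gain discrepancy $\gamma_{\max}$ also refer to the unknown minimizer.

We make no assumption on the minimizer, and our contributions are the following.

1. **Explicit Guarantee.** A condition on one singular value of the data matrix gives recovery with exponentially small error. It replaces the exponent $4S-2$ in (1) by $4\ell-4$, which is optimal (Theorem 1).
2. **Sharp Threshold.** We find the critical value of $N\epsilon$ for every signal, including the constant, and the leading term of the relaxation gap below it (Theorem 2).
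3. **Exact Recovery.** We give a certificate that is sufficient and, up to a borderline case, necessary for exact recovery with large $N$ (Theorem 3). For distinct frequencies we give a necessary and sufficient condition for every $N$ and $\epsilon$ (Theorem 4).

**Outline:** Section II formulates the problem, and Section III introduces the quantities that control it. Section IV states the results, Section V applies them, and Section VI concludes. The proofs are in the Appendix.

**Notation:** We write $\mathrm j^2=-1$ and $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|_{\mathbb T}$. The frequency atom is $a(\omega)=(e^{-\mathrm j2\pi m\omega})_{m=0}^{M-1}$. The span of its entries is the function space $\mathcal T$, with the supremum norm. The atomic norm $\|v\|_{\mathcal A}$ is the infimum of $\sum|c_i|$ over finite decompositions $v=\sum c_ia(x_i)$. It is dual to the norm of $\mathcal T$. The $S$-th largest singular value of a matrix is $\sigma_S(\cdot)$.

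## II. Problem Description

Let $S\ge2$ and $M\ge2S$. The true measure and the observations are

$$\mu^r=\sum_{k=1}^S h_k^r\delta_{\omega_k^r},\qquad y=\sum_{k=1}^S h_k^r\,a(\omega_k^r),$$

with distinct frequencies and nonzero gains. Put $h_{\min}=\min_k|h_k^r|$ and $u_k=h_k^r/|h_k^r|$. The set $J=\{k:|h_k^r|=h_{\min}\}$ indexes the *weakest lines*. The minimum separation and the cluster size are

$$\Delta=\min_{k\ne l}|\omega_k^r-\omega_l^r|_{\mathbb T},\qquad \ell=\max_k\#\{l:|\omega_l^r-\omega_k^r|_{\mathbb T}<1/M\}.$$

For $N\ge S$, the relaxation of [1] is

$$(\mathcal P_\epsilon)\qquad \min_{\omega\in\mathbb T^N,\ h\in\mathbb C^N}\ \mathcal L^\epsilon(h)=\sum_{n=1}^N g(|h_n|)\quad\text{s.t.}\quad \sum_{n=1}^N h_na(\omega_n)=y,$$

where $g(x)=\tanh(x^2/\epsilon)$.

**Definition 1.** A feasible point is *admissible* if $\mathcal L^\epsilon(h)\le\mathcal L^\epsilon(h^r)$. It is *exact* if its measure $\mu=\sum_nh_n\delta_{\omega_n}$ equals $\mu^r$. Its $S$ atoms of largest modulus are *dominant*. The others form the *tail*, and $t$ denotes the sum of their moduli.

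Every global minimizer is admissible. Any $M$ atoms with distinct frequencies are linearly independent. Hence $\mu^r$ is the unique $\ell_0$ solution, and every feasible point is exact when $N\le M-S$.

Equivalence with $\ell_0$ minimization must be formulated with care. If $N>S$, transfer modulus $s$ from the $k$-th true atom to a spare atom with the same frequency and phase. The objective changes by $-g'(|h_k^r|)s+O(s^2)$, which is negative for small $s>0$. Thus the optimal value over $\mathbb T^N$ never equals $\mathcal L^\epsilon(h^r)$ when $N>S$, and the equality stated in [1] cannot be taken literally. One can either merge coincident atoms, as in Definition 1, or require distinct frequencies. We treat both formulations.

## III. Quantities That Control Recovery

### A. The Critical Value

For $0\le k\le S$, let $D_k$ be the distance in atomic norm from $y$ to the set of linear combinations of $k$ atoms. Define

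$$\lambda_*=\min_{0\le k<S}\frac{D_k^2}{S-k}.$$

With $L=\lfloor M/2\rfloor$, we also set

$$H(v)=\frac1L\,[v_{m+m'}]_{m,m'=0}^{L-1},\qquad \sigma=\sigma_S(H(y))>0.$$

### B. The Weak-Line Certificate

**Definition 2.** A *certificate* is a function $f\in\mathcal T$ such that

$$u_kf(\omega_k^r)=\mathbf 1_J(k),\qquad \operatorname{Re}\big(u_kf'(\omega_k^r)\big)=0,\qquad k=1,\dots,S.$$

It is *strict* if $|f|<1$ except at the weakest lines, and $(|f|^2)''<0$ at those lines. We denote by $\rho$ the least supremum norm of a certificate.

Certificates exist by Hermite interpolation, and $\rho\ge1$. Strictness is modeled on the nondegeneracy conditions of [2], [4]. The difference is that $f$ vanishes at every line outside $J$.

### C. The Phase Degree

Fix real representatives of the frequencies, and put $\tilde h_k=h_k^re^{-\mathrm j\pi(M-1)\omega_k^r}$. Let $\mathcal Q_m$ be the complex span of $e^{\mathrm j\pi(m-2i)x}$, $0\le i\le m$, with $\mathcal Q_m=\{0\}$ for $m<0$.

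The *phase degree* $d$ is the least integer for which some nonzero $q\in\mathcal Q_d$ satisfies

$$q(\omega_k^r)\in\mathbb R\,\tilde h_k,\qquad k=1,\dots,S. \tag{2}$$

These are real linear equations in the coefficients of $q$. We set $N_*=M-S+d$.

## IV. Theoretical Analysis

The first lemma relates $\lambda_*$ to the data and to the geometry of the spectrum. Part (b) uses interpolating polynomials of the kind in [5]. Part (c) uses a finite-difference example of the kind in [8].

**Lemma 1.**

(a) $D_k\ge(S-k)\sigma$ for all $k$, and $\sigma^2\le\lambda_*\le h_{\min}^2$.

(b) $\sigma\ge(2S)^{-2S}h_{\min}\min(1,M\Delta)^{2\ell-2}$.

(c) If $2\le\ell\le S$ and $0<(\ell-1)\Delta<1/M$, some signal with these values of $\ell$ and $\Delta$ has $\lambda_*\le h_{\min}^2(\pi M\Delta)^{4\ell-4}$.

We also need a stability estimate in terms of $\sigma$. Related estimates in terms of separation appear in [7]–[9].

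**Lemma 2.** Let $v=\sum_{k=1}^Sc_ka(x_k)$ and $v'=\sum_{k=1}^Sc'_ka(x'_k)$. Suppose that $\sigma_S(H(v))$ and $\sigma_S(H(v'))$ are at least $s>0$, and that $\|v-v'\|_{\mathcal A}\le t$. If $\alpha=Lt|c_k|^2/s^3\le1/500$, then some atom $(x',c')$ of $v'$ satisfies

$$|x'-x_k|_{\mathbb T}\le\frac{3t|c_k|}{2s^2},\qquad |c'-c_k|\le100\alpha|c_k|.$$

Different indices $k$ receive different atoms.

Appendices A and B prove the lemmas. They lead to a guarantee with explicit constants.

**Theorem 1.** Let $N>M-S$ and $N\epsilon\le\sigma^2/16$. At every admissible point, the dominant atoms have modulus at least $0.99h_{\min}$, and

$$t\le2\sqrt{SN\epsilon}\;e^{-h_{\min}^2/\epsilon}.$$

Each true line with $\alpha_k:=Mt|h_k^r|^2/\sigma^3\le1/500$ has its own dominant atom $(\omega_k,h_k)$, with

$$|\omega_k-\omega_k^r|_{\mathbb T}\le2t|h_k^r|/\sigma^2,\qquad |h_k-h_k^r|\le100\alpha_k|h_k^r|.$$

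Appendix C contains the proof. By Lemma 1(b), the condition on $\epsilon$ holds whenever

$$\epsilon\le\frac{h_{\min}^2\min(1,M\Delta)^{4\ell-4}}{16\,(2S)^{4S}\,N}. \tag{3}$$

Unlike (1), this involves no property of the minimizer. The next result locates the threshold exactly.

**Theorem 2.** Fix $M$ and the signal.

(a) For every $\lambda\in(0,\lambda_*)$ there are $\epsilon_0,C>0$ with the following property. If $\epsilon<\epsilon_0$ and $N\epsilon\le\lambda$, then global minimizers exist, and the dominant atoms of every admissible point can be labeled so that

$$t+\sum_{k=1}^S\big(|\omega_k-\omega_k^r|_{\mathbb T}+|h_k-h_k^r|\big)\le CNe^{-2h_{\min}^2/\epsilon}.$$

(b) If $N\to\infty$ with $N\epsilon\le\lambda<\lambda_*$, then global minimizers satisfy

$$t\sim4\rho Nh_{\min}\,e^{-2h_{\min}^2/\epsilon},\qquad \mathcal L^\epsilon(h^r)-\mathcal L^\epsilon(h)\sim\frac{16\rho^2Nh_{\min}^2}{\epsilon}\,e^{-4h_{\min}^2/\epsilon}.$$

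(c) If $N\to\infty$ with $N\epsilon\to\lambda\in(\lambda_*,\infty)$, then the optimal value tends to

$$V(\lambda)=\min_{0\le k\le S}\big(k+D_k^2/\lambda\big)<S=\lim\mathcal L^\epsilon(h^r).$$

Along any sequence of feasible points whose objective tends to $V(\lambda)$, the $S$-th largest modulus tends to zero.

Appendix D contains the proof. Part (c) and Lemma 1(c) show that, in a condition valid for all $N$, neither the factor $1/N$ nor the exponent $4\ell-4$ in (3) can be improved.

Although the tail is nonzero, it may sit entirely on the true frequencies. The certificate decides whether it does.

**Theorem 3.** Fix $M$, the signal, and $\lambda\in(0,\lambda_*)$.

(a) If a strict certificate exists, there is $\epsilon_0>0$ such that every global minimizer is exact whenever $\epsilon<\epsilon_0$ and $N\epsilon\le\lambda$.

(b) If $\rho>1$, the true frequencies have a fixed neighborhood $U$ such that global minimizers satisfy

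$$|\mu|(\mathbb T\setminus U)\sim4\rho Nh_{\min}\,e^{-2h_{\min}^2/\epsilon}$$

as $N\to\infty$ with $N\epsilon\le\lambda$. In particular, none is exact for large $N$.

Appendix E contains the proof. The number $\epsilon_0$ is not explicit, but for large $N$ the condition $\epsilon<\epsilon_0$ follows from $N\epsilon\le\lambda$.

Finally, we consider distinct frequencies.

**Theorem 4.** Let $\epsilon>0$ be arbitrary.

(a) If $N\le N_*$, every feasible point is exact.

(b) If $N>N_*$, some feasible point with distinct frequencies has $\mathcal L^\epsilon(h)<\mathcal L^\epsilon(h^r)$.

(c) We have $M-S\le N_*\le M-\lceil S/2\rceil$. For any fixed frequencies, the upper bound is attained for almost all phases.

Appendix F contains the proof. Thus, with distinct frequencies, $(\mathcal P_\epsilon)$ is equivalent to $\ell_0$ minimization if and only if $N\le N_*$. That generic gains improve identifiability goes back to Wax and Ziskind [14], for competitors with at most $S$ atoms.

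## V. Example Scenarios

**Scenario 1: A weak line away from dense clusters.** Let $J=\{1\}$. For $k\ge2$ put $r_k=|\omega_k^r-\omega_1^r|_{\mathbb T}$ and $m_k=\lceil1/(4r_k)\rceil$, and suppose that $4\sum_{k\ge2}m_k\le M-2$. With $x=\omega-\omega_1^r$, define

$$f(\omega)=\bar u_1\,\frac{1+e^{-\mathrm j2\pi x}}2\prod_{k\ge2}\left[e^{-\mathrm j2\pi m_kx}\,\frac{\cos2\pi m_kx-\cos2\pi m_kr_k}{1-\cos2\pi m_kr_k}\right]^2\in\mathcal T.$$

Since $\cos2\pi m_kr_k\le0$, we have $|f|\le|\cos\pi x|$. Also $u_1f(\omega_1^r)=1$, and $f=f'=0$ at the other lines. Hence $f$ is a strict certificate. Theorem 3(a) gives exact recovery however close the other $S-1$ lines are to one another.

**Scenario 2: A weak line beside a stronger one.** Suppose that a weakest line lies at distance $r$ from a stronger line. Bernstein's inequality for $e^{\mathrm j\pi(M-1)\omega}f(\omega)$ gives $\rho\ge1/(\pi(M-1)r)$. Theorem 3(b) therefore applies when $r<1/(\pi(M-1))$.

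**Scenario 3: Equal moduli.** Here $J$ contains every line. The condition $\rho=1$ is then the usual dual condition for $\mu^r$ to minimize total variation. Below the threshold and for large $N$, the tanh relaxation can thus be exact only if $\mu^r$ solves the convex problem. The exponential accuracy of Theorem 2 holds regardless.

## VI. Conclusion

Recovery by the tanh relaxation is controlled by three quantities. The value $\lambda_*$ determines how small $N\epsilon$ must be. The norm $\rho$ determines the size of the tail and whether spurious lines appear. The integer $N_*$ determines equivalence with $\ell_0$ minimization for distinct frequencies.

When frequencies may repeat, we have not decided exactness if $\rho=1$ with no strict certificate, or if $\rho>1$ and $N$ only moderately exceeds $N_*$. Noise and the convergence of local algorithms are also outside the scope of these results.

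## Appendix

### A. Proof of Lemma 1

(a) Each $H(a(x))$ has rank one and norm one. Suppose that $y=v+v'$, where $v$ is a combination of $k$ atoms. Then $H(v)$ has rank at most $k$, and the nuclear norm of $H(v')$ is at most $\|v'\|_{\mathcal A}$. The Eckart–Young–Mirsky theorem gives $\|v'\|_{\mathcal A}\ge(S-k)\sigma$. Hence $\lambda_*\ge\sigma^2$. Deleting a weakest line shows that $D_{S-1}\le h_{\min}$.

(b) Put $z_k=e^{-\mathrm j2\pi\omega_k^r}$ and $m=\lfloor L/S\rfloor\ge M/(4S)$. Fix $k$. For $l\ne k$, let $r_l=|\omega_l^r-\omega_k^r|_{\mathbb T}$ and $m_l=\min(m,\lfloor1/(2r_l)\rfloor)$. Then

$$|z_k^{m_l}-z_l^{m_l}|\ge4m_lr_l\ge\min(1,Mr_l)/S.$$

The polynomial

$$p_k(z)=\frac1m\sum_{i=0}^{m-1}(z/z_k)^i\ \prod_{l\ne k}\frac{z^{m_l}-z_l^{m_l}}{z_k^{m_l}-z_l^{m_l}}$$

has degree less than $L$, equals $1$ at $z_k$, and vanishes at the other nodes. By Parseval's identity, its coefficient vector has Euclidean norm at most $m^{-1/2}(2S)^{S-1}\min(1,M\Delta)^{1-\ell}$.

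These vectors form a left inverse of the $L\times S$ Vandermonde matrix $\Phi=[z_k^i]$. Therefore

$$\sigma_S(\Phi)^2\ge mS^{-1}(2S)^{2-2S}\min(1,M\Delta)^{2\ell-2}.$$

Since $H(y)=L^{-1}\Phi\operatorname{diag}(h^r)\Phi^{\mathrm T}$, we have $\sigma\ge h_{\min}\sigma_S(\Phi)^2/L$. Now use $m/L\ge1/(2S)$.

(c) Place gains $\binom{2\ell-2}{2i}$ at $i\Delta$ for $0\le i<\ell$, and unit gains at $i/M$ for $2\le i\le S-\ell+1$. Then $h_{\min}=1$. By duality and Bernstein's inequality,

$$\Big\|\sum_{i=0}^{2\ell-2}(-1)^i\binom{2\ell-2}{i}a(i\Delta/2)\Big\|_{\mathcal A}\le(\Delta/2)^{2\ell-2}(2\pi M)^{2\ell-2}.$$

The even terms form the cluster, and there are $\ell-1$ odd terms. Hence $D_{S-1}\le(\pi M\Delta)^{2\ell-2}$. ∎

### B. Proof of Lemma 2

The case $t=0$ follows from linear independence, so let $t>0$. Regard the two signals as measures $\mu,\mu'$ on the unit circle, through $z=e^{-\mathrm j2\pi x}$. For polynomials $F$ of degree less than $2L$,

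$$\Big|\int F\,d(\mu-\mu')\Big|\le t\max_{|z|=1}|F(z)|. \tag{4}$$

Write $\|p\|_1$ for the sum of the moduli of the coefficients of $p$. If $\deg p<L$, then $|p|\le e\|p\|_1$ and $|p'|\le eL\|p\|_1$ on the disc $\mathbb D=\{|z|\le1+1/L\}$.

Any function $F$ on the nodes of $\mu$ has a polynomial interpolant $p$ of degree less than $L$ with

$$\|p\|_1\le s^{-1}\max_{0\le i<L}\Big|\int z^iF\,d\mu\Big|. \tag{5}$$

Indeed, the vector $b=(L^{-1}\int z^iF\,d\mu)_{i<L}$ lies in the range of $H(v)$. The least-norm solution of $H(v)p=b$ has $\|p\|_2\le\|b\|_2/s$, which gives (5). It interpolates $F$ because the Vandermonde matrix is injective. The same statement holds for $\mu'$.

Put $K=|c_k|/s$ and $\theta=t/s$, so that $\alpha=LK^2\theta$. Removing the $k$-th atom lowers the rank of $H(v)$, so $K\ge1$. By (5), there is a polynomial $p$ with $\|p\|_1\le K$ that equals $1$ at $z_k$ and vanishes at the other nodes of $\mu$.

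The polynomial $F=(z-z_k)p$ vanishes at all nodes of $\mu$. By (4) and (5), it has an interpolant $r$ on the nodes of $\mu'$ with $\deg r<L$ and $\|r\|_1\le2K\theta$.

The disc $|z-z_k|\le6K\theta$ lies in $\mathbb D$, and $|p-1|\le17\alpha$ there. On its boundary,

$$|F|\ge6K\theta(1-17\alpha)>2eK\theta\ge|r|.$$

By Rouché's theorem, $F-r$ has a zero $\zeta$ with $|\zeta-z_k|<6K\theta$.

Set $\tilde p=(F-r)/(z-\zeta)$. It vanishes at every node of $\mu'$ other than $\zeta$. Moreover, $\tilde p-p=G/(z-\zeta)$, where $G=(\zeta-z_k)p-r$ satisfies $G(\zeta)=0$ and $\|G\|_1\le8K^2\theta$. Hence $|\tilde p-p|\le22\alpha$ on $\mathbb D$.

Apply (4) to $p\tilde p$, and write $c'=\mu'(\{\zeta\})$. We obtain

$$|c_k\tilde p(z_k)-c'p(\zeta)\tilde p(\zeta)|\le2tK^2\le2\alpha|c_k|.$$

Here $|\tilde p(z_k)-1|\le22\alpha$ and $|p(\zeta)\tilde p(\zeta)-1|\le58\alpha$. Thus

$$|c'/c_k-1|\le\frac{82\alpha}{1-58\alpha}\le100\alpha<1,$$

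so $\zeta$ is a node of $\mu'$. The frequency bound follows from $4|x'-x_k|_{\mathbb T}\le|\zeta-z_k|$.

Finally, for $l\ne k$ we have $1=|p(z_k)-p(z_l)|\le eLK|z_k-z_l|$. Therefore $|\zeta-z_k|\le17\alpha|z_k-z_l|<|z_k-z_l|/2$, and different indices receive different nodes. ∎

### C. Proof of Theorem 1

Note that $N>L\ge S\ge2$. Order the atoms by decreasing modulus and put $x_n=|h_n|^2/\epsilon$. We use $1-\tanh x\le2e^{-2x}$, and $\tanh x\ge\min(x,1)\tanh1$.

Suppose that exactly $k$ atoms have modulus at least $\sigma/2$. They have $x_n\ge4N$, so they contribute at least $k-2Ne^{-8N}>k-10^{-3}$ to the objective. The objective is less than $S$. Hence $k\le S$, and the other atoms contribute at most $S-k+10^{-3}$.

Suppose that $m=S-k\ge1$. Among the other atoms, at most $1.32m$ have $x_n\ge1$, and the rest have $\sum x_n\le1.32m$. By the Cauchy–Schwarz inequality, their total modulus is at most

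$$0.66m\sigma+\sqrt{1.32mN\epsilon}\le0.95m\sigma.$$

This contradicts Lemma 1(a), so $k=S$.

Put $x=x_S\ge4N$. The tail contributes at most $2Se^{-2x}<\tanh1$. Therefore

$$t\le\sqrt{2.64SN\epsilon}\,e^{-x}\le\tfrac12\sigma\sqrt N\,e^{-x}\le\sigma/1000. \tag{6}$$

The Hankel matrix of the dominant part thus has $S$-th singular value at least $s=0.999\sigma$. In particular, $K=|h_S|/s\ge1$ and $x\ge15NK^2\ge45$.

Apply Lemma 2 to the atom $h_S$, with the dominant part as $v$ and with $v'=y$. By (6), its parameter satisfies

$$\alpha=LK^2t/s\le x^{3/2}e^{-x}<1/500.$$

Hence $h_{\min}\le(1+100\alpha)|h_S|$, and so

$$h_{\min}^2/\epsilon\le x+201x^{5/2}e^{-x}\le x+0.01.$$

This gives $|h_S|\ge0.99h_{\min}$ and, by (6), the bound on $t$. The remaining assertions follow from Lemma 2 with the two signals interchanged. ∎

### D. Proof of Theorem 2

The case $N=S$ is trivial, so let $N'=N-S\ge1$. We argue along arbitrary sequences with $\epsilon\to0$ and $\limsup N\epsilon\le\lambda$. This gives the uniformity in $N$ claimed in (a). Constants in $O(\cdot)$ depend only on $M$ and the signal.

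We use the following *splitting* construction. Given a fixed finite atomic measure with gains $c_i\ne0$ and total modulus $D$, divide its $i$-th atom into $\lfloor n|c_i|/D\rfloor$ equal parts. This uses at most $n$ atoms, and the sum of their squared moduli is $(1+o(1))D^2/n$ as $n\to\infty$.

*Step 1: The limiting objective and part (c).* Consider feasible points with objective at most $S$. Call an atom large if $|h_n|>\epsilon^{1/4}$, small if $|h_n|^2\le\epsilon^{9/8}$, and intermediate otherwise.

Each large atom contributes $1-o(1)$, so their number $k$ is eventually at most $S$. There are at most $S/\tanh(\epsilon^{1/8})$ intermediate atoms, so their total modulus is $O(\epsilon^{1/8})$. The small atoms therefore have total modulus at least $D_k-o(1)$. By the Cauchy–Schwarz inequality,

$$\mathcal L^\epsilon(h)\ge k+D_k^2/\lambda-o(1). \tag{7}$$

Conversely, suppose that $N\epsilon\to\lambda$. Fix a decomposition of $y$ into $k$ atoms and a remainder of total modulus $D$. Splitting the remainder into at most $N-k$ atoms gives an objective of at most $k+D^2/\lambda+o(1)$. Since $D$ can be arbitrarily close to $D_k$, the optimal value tends to $V(\lambda)$.

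If $\lambda>\lambda_*$, then $V(\lambda)<S$. A sequence attaining this limit eventually has fewer than $S$ large atoms, which proves (c).

*Step 2: Localization.* From now on let $\lambda<\lambda_*$, and consider admissible points. Then (7) forces $k=S$. The tail contributes at most $2S\exp(-2\epsilon^{-1/2})$. Every tail atom thus has $|h_n|^2/\epsilon=o(1)$, so the tail also contributes at least $(1-o(1))t^2/(N'\epsilon)$. It follows that $t=o(\epsilon)$. Lemma 2 with $s=\sigma/2$ labels the dominant atoms so that

$$|\omega_k-\omega_k^r|_{\mathbb T}+|h_k-h_k^r|=O(t). \tag{8}$$

Put

$$w=g'(h_{\min})\sim\frac{8h_{\min}}\epsilon e^{-2h_{\min}^2/\epsilon}.$$

From $g'(x)=(2x/\epsilon)\operatorname{sech}^2(x^2/\epsilon)$ we get

$$g'\big(|h_k^r|+o(\epsilon)\big)=w\,\big(\mathbf 1_J(k)+o(1)\big). \tag{9}$$

*Step 3: Part (a).* For $F\in\mathcal T$ define $\psi_F(\omega,u)=\operatorname{Re}(uF(\omega))$, where $|u|=1$. Let $f$ be a certificate of norm $\rho$. By Definition 2, each $p_k=(\omega_k^r,u_k)$ is a critical point of $\psi_f$, with value $\mathbf 1_J(k)$. Since $\int f\,d\mu=\int f\,d\mu^r$, (8) gives

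$$\sum_{k\in J}(|h_k^r|-|h_k|)=B+O(t^2),\qquad B:=\operatorname{Re}\sum_{n>S}h_nf(\omega_n)\le\rho t.$$

By (9) and the mean value theorem,

$$0\le\mathcal L^\epsilon(h^r)-\mathcal L^\epsilon(h)\le w\,(B+o(t))-(1-o(1))\frac{t^2}{N'\epsilon}. \tag{10}$$

Hence $t\le(\rho+o(1))N'\epsilon w$. With (8), this proves the estimate in (a). The admissible set is therefore bounded. It is also closed and nonempty, so global minimizers exist.

*Step 4: A matching competitor.* Let $N\to\infty$. The certificates form the coset $f+\mathcal T_0$, where $\mathcal T_0$ is the real subspace defined by $F(\omega_k^r)=0$ and $\operatorname{Re}(h_k^rF'(\omega_k^r))=0$ for all $k$.

By the Hahn–Banach theorem, some real linear functional of norm one vanishes on $\mathcal T_0$ and equals $\rho$ at $f$. The dual unit ball is the convex hull of the functionals $F\mapsto\psi_F(\omega,u)$. This functional is therefore $F\mapsto\operatorname{Re}\int F\,d\mu_0$, for a finite atomic measure $\mu_0$ of total modulus one.

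Since it vanishes on $\mathcal T_0$, there are $\gamma_k\in\mathbb C$ and $\beta_k\in\mathbb R$ with

$$\int F\,d\mu_0=\sum_k\big(\gamma_kF(\omega_k^r)+\beta_kh_k^rF'(\omega_k^r)\big),\qquad F\in\mathcal T.$$

The real parts agree by linear algebra, and the imaginary parts follow on replacing $F$ by $\mathrm jF$. Taking $F=f$ gives $\sum_{k\in J}\operatorname{Re}(\bar u_k\gamma_k)=\rho$.

Set $s=\rho N'\epsilon w/2$, so that $s=o(\epsilon)$ and $N's^2\to0$. Take the $S$ atoms $(\omega_k^r-s\beta_k,\ h_k^r-s\gamma_k)$, together with $s\mu_0$ split into at most $N'-M$ atoms. They reproduce $y$ up to $O(s^2)$. Remove this error with $M$ atoms at the frequencies $i/M$, whose gains are $O(s^2)$. By (9), the resulting feasible point improves on $\mathcal L^\epsilon(h^r)$ by at least

$$(\rho-o(1))ws-(1+o(1))\frac{s^2}{N'\epsilon}-O(s^4/\epsilon)=(1-o(1))\frac{\rho^2N'\epsilon w^2}4.$$

*Step 5: Part (b).* A global minimizer does at least as well, so $t>0$. Write $t=\kappa N'\epsilon w$ and $B=\beta t$. Then $|\beta|\le\rho$, and $\kappa$ is bounded by Step 3. Step 4 and (10) give $\beta\kappa-\kappa^2\ge\rho^2/4-o(1)$. This forces

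$$\kappa\to\rho/2,\qquad B/t\to\rho. \tag{11}$$

The gap is then asymptotic to $\rho^2N'\epsilon w^2/4$. Substituting the asymptotic value of $w$ proves (b). ∎

### E. Proof of Theorem 3

We keep the notation and conventions of Appendix D, and consider global minimizers.

(a) Let $f$ be a strict certificate. Then $\psi_f$ attains its maximum $1$ only at the points $p_k$ with $k\in J$. Near such a point,

$$\psi_f(\omega,u)=|f(\omega)|\cos\arg(uf(\omega)),$$

and $\omega$ and $\arg(uf(\omega))$ are local coordinates. These maxima are therefore nondegenerate. By compactness there is $c>0$ such that

$$\psi_f(p)\le1-c\min_{k\in J}\operatorname{dist}(p,p_k)^2. \tag{12}$$

For each nonzero tail atom, put $q_n=(\omega_n,h_n/|h_n|)$. Assign it to a nearest point $p_{k(n)}$ with $k(n)\in J$, at distance $\eta_n$. Define

$$E=\sum_{n>S}|h_n|\eta_n^2,\qquad b_k=|h_k^r|-\sum_{n:\,k(n)=k}|h_n|,\qquad \xi_k=|h_k|-b_k.$$

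Form a comparison point $(\omega^\sharp,h^\sharp)$ as follows. Its first $S$ atoms are $(\omega_k^r,b_ku_k)$. Each tail atom keeps its modulus and takes the frequency and phase $p_{k(n)}$. This point is exact, and its tail has the same cost as the original tail.

The data vectors of the two tails differ in atomic norm by $O(\sum|h_n|\eta_n)=O(\sqrt{tE})$. The same is then true of the two dominant parts. By Lemma 2, each dominant atom of the minimizer has frequency and phase within $O(\sqrt{tE})$ of $p_k$.

Let $F\in\mathcal T$ be any fixed function for which every $p_k$ is a critical point of $\psi_F$. The two feasible points give the same integral of $F$, so

$$\sum_{k=1}^S\psi_F(p_k)\,\xi_k=\sum_{n>S}|h_n|\big(\psi_F(p_{k(n)})-\psi_F(q_n)\big)+O(tE). \tag{13}$$

By Hermite interpolation, choose $F$ with $u_kF(\omega_k^r)=1$ at one line, with $F=0$ at the others, and with $F'=0$ at all of them. The sum on the right of (13) is $O(E)$, so $\xi_k=O(E)$ for every $k$.

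Next take $F=f$. By (12), $\sum_{k\in J}\xi_k\ge(c-o(1))E$. It now follows from (9) that

$$\mathcal L^\epsilon(h)-\mathcal L^\epsilon(h^\sharp)=w\Big(\sum_{k\in J}\xi_k+o(E)\Big)\ge w\,(c-o(1))E.$$

Optimality forces $E=0$ for small $\epsilon$. The two tails then coincide, and so do the two dominant parts. Hence the minimizer is exact.

(b) Let $f$ be a certificate of norm $\rho>1$. Since $|f(\omega_k^r)|\le1$, the true frequencies have a neighborhood $U$ on which $|f|\le(1+\rho)/2$. By (11), the tail atoms in $U$ have total modulus $o(t)$. By (8), all dominant atoms eventually lie in $U$. Therefore

$$\operatorname{Re}\int_{\mathbb T\setminus U}f\,d\mu=(\rho-o(1))t,$$

and $(1-o(1))t\le|\mu|(\mathbb T\setminus U)\le t$. Theorem 2(b) completes the proof. ∎

### F. Proof of Theorem 4

Let $x_1,\dots,x_n$ be distinct modulo one, and put $W(x)=\prod_i\sin\pi(x-x_i)$. The relations $\sum_ic_ia(x_i)=0$ are exactly those of the form

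$$c_i\,e^{-\mathrm j\pi(M-1)x_i}=\frac{q(x_i)}{W'(x_i)},\qquad q\in\mathcal Q_{n-M-1}. \tag{14}$$

To see this, put $z_i=e^{-\mathrm j2\pi x_i}$. By Lagrange interpolation and a dimension count, the kernel of the Vandermonde matrix consists of the vectors $c_i=R(z_i)/\prod_{l\ne i}(z_i-z_l)$ with $\deg R\le n-M-1$. Now substitute $z_i-z_l=-2\mathrm j\,e^{-\mathrm j\pi(x_i+x_l)}\sin\pi(x_i-x_l)$.

Note also that, for real $x_0$, multiplication by $\sin\pi(x-x_0)$ maps $\mathcal Q_{m-1}$ onto the elements of $\mathcal Q_m$ that vanish at $x_0$.

(a) Suppose that a feasible point has measure $\mu\ne\mu^r$. Let $I$ index the true frequencies in the support of $\mu$. The two supports together have $n\le N+S-|I|$ points. Apply (14) to $\mu-\mu^r$, obtaining $q\ne0$.

For $k\notin I$, the coefficient at $\omega_k^r$ is $-h_k^r$. Since $W'$ is real, (2) holds at these $k$. Hence $q\prod_{k\in I}\sin\pi(x-\omega_k^r)$ satisfies (2) at every $k$. It follows that

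$$d\le n-M-1+|I|\le N+S-M-1,$$

that is, $N>N_*$.

(c) The space $\mathcal Q_m$ has real dimension $2m+2$, and (2) imposes $S$ real equations. Hence $0\le d\le\lfloor S/2\rfloor$.

Suppose that a nonzero $q\in\mathcal Q_m$ with $m<\lfloor S/2\rfloor$ satisfies (2) and vanishes at exactly $i$ true frequencies. Divide out the corresponding sines and normalize. Up to signs, the other $S-i$ phases are smooth functions of a point in an open subset of the unit sphere of $\mathcal Q_{m-i}$. This sphere has dimension $2(m-i)+1<S-i$. Such phases therefore lie in a finite union of null sets.

(b) By adding zero atoms, we may assume that $N=N_*+1$. Put $m=N-S\ge1$, and choose a nonzero $q\in\mathcal Q_d$ satisfying (2). It has at most $d<S$ zeros modulo one, so we may assume that $q(\omega_1^r)\ne0$.

Choose distinct frequencies $\nu_1,\dots,\nu_m$ outside the true support. For small $\theta\in\mathbb R^S$, put

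$$W_\theta(x)=\prod_{k=1}^S\big[\sin\pi(x-\omega_k^r)\,\sin\pi(x-\omega_k^r-\theta_k)\big]\prod_{i=1}^m\sin\pi(x-\nu_i).$$

This product has $M+d+1$ sine factors. We have $W'_\theta(\omega_k^r)=-\sin(\pi\theta_k)V_k(\theta)$, where $V_k$ is real, smooth and nonzero near $\theta=0$. By (2), the equations

$$\sin(\pi\theta_k)V_k(\theta)=s\,q(\omega_k^r)/\tilde h_k,\qquad k=1,\dots,S,$$

are real for real $s$. The implicit function theorem gives a solution $\theta=O(s)$.

Let $s\ne0$ be small. If $q(\omega_k^r)=0$, then $\theta_k=0$, and we cancel one common sine factor in $sq/W_\theta$. Otherwise $\theta_k\ne0$, and the residue of $sq/W_\theta$ at $\omega_k^r$ is $-\tilde h_k$. All poles are simple, so by (14) the residues define a measure with zero data vector.

Add this measure to $\mu^r$. The result is a feasible point with one atom at each $\omega_k^r+\theta_k$, and one atom of modulus $O(s)$ at each $\nu_i$. The sum of the residues near $\omega_k^r$ is a contour integral that depends smoothly on $\theta$. The $k$-th atom therefore has modulus

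$$|\tilde h_k+sR_k+O(s^2)|,\qquad R_k=\operatorname{Res}_{\omega_k^r}(q/W_0).$$

Consequently,

$$\mathcal L^\epsilon(h)=\mathcal L^\epsilon(h^r)+s\Gamma+O(s^2),\qquad \Gamma=\sum_k|h_k^r|\,g'(|h_k^r|)\operatorname{Re}\frac{R_k}{\tilde h_k}.$$

It remains to arrange that $\Gamma\ne0$. Let $\nu_1\to\omega_1^r$ with the other $\nu_i$ fixed. The terms with $k\ne1$ stay bounded. Near $\omega_1^r$,

$$\frac{q(x)}{W_0(x)}=\frac{\varphi(x)}{(x-\omega_1^r)^2\sin\pi(x-\nu_1)},$$

where $\varphi$ is analytic and independent of $\nu_1$, and $\varphi(\omega_1^r)/\tilde h_1$ is real and nonzero. Hence

$$R_1=-\frac{\varphi(\omega_1^r)}{\pi(\omega_1^r-\nu_1)^2}+O\big(|\omega_1^r-\nu_1|^{-1}\big),$$

and $|\Gamma|\to\infty$. Fix $\nu_1$ with $\Gamma\ne0$, and take $s$ small with $s\Gamma<0$. ∎
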